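\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{nott}{Notation}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Drift estimation for Ornstein-Uhlenbeck processes]
{An elementary proof of the limit theorems for the drift estimators of an
Ornstein-Uhlenbeck process driven by a general Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

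\begin{abstract}
Chen, Gu and Li (2021) studied the least squares and moment estimators of the drift of an
Ornstein-Uhlenbeck process whose Gaussian noise has a covariance close to that of fractional
Brownian motion. They proved strong consistency and, for $H\in(0,\frac38)$, asymptotic
normality with Berry-Ess\'een bounds. Chen and Li (2023) reached the rate $T^{-1/2}$ for all
$H\in(0,\frac12)$ through the optimal fourth moment theorem. We give a short proof of all
these results. The covariance of the solution is a stationary kernel plus an error dominated
by a kernel of rank one, so for $H<\frac12$ its eigenvalues on $[0,T]$ are bounded uniformly
in $T$. The distribution functions of both estimators are tail probabilities of weighted sums
of independent chi-square variables, and the classical Berry-Ess\'een inequality applies.
\end{abstract}
\maketitle

\section{Introduction}

Chen, Gu and Li \cite{CGL} consider the estimation of $\theta>0$ from one trajectory
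$(X_t)_{t\in[0,T]}$ of the solution to
\begin{equation}\label{OU}
\dif X_t=-\theta X_t\,\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
where $(G_t)_{t\ge0}$ is a continuous centered Gaussian process. Its covariance
$R(t,s)=\E[G_tG_s]$ is compared with the covariance
$R^B(t,s)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$ of fractional Brownian motion. We use their
assumption only in the following integrated form (see Remark~\ref{rem hyp}).

\begin{hyp}\label{hyp}
There are $H\in(0,1)$, $C_0\ge0$ and a measurable function $\Psi$ such that
\begin{equation}\label{R}
R(t,s)=R^B(t,s)+\int_0^t\!\!\int_0^s\Psi(u,v)\,\dif v\,\dif u\quad(t,s\ge0),
\qquad |\Psi(u,v)|\le C_0(uv)^{H-1}.
\end{equation}
\end{hyp}

For instance, sub-fractional Brownian motion has $\Psi(u,v)=H(1-2H)(u+v)^{2H-2}$; more
examples are listed in \cite{CGL,CL}. With $S_T=\int_0^TX_t^2\,\dif t$, the least squares
estimator (LSE) and the moment estimator (ME) are
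\begin{equation}\label{estimators}
\hat\theta_T=\theta-\frac1{S_T}\int_0^TX_t\,\dif G_t,\qquad
\tilde\theta_T=\Big(\frac{S_T}{H\Gamma(2H)T}\Big)^{-\frac1{2H}},
\end{equation}
the stochastic integral being a Skorohod integral.

For fractional Brownian noise, these estimators were analysed in \cite{HN,HNZ}, and
Berry-Ess\'een bounds of order $T^{-1/2}$ can be found in \cite{SV,CG,BBE}. General noises
were treated in \cite{CZ} for $H>\frac12$ and in \cite{CGL} for $H<\frac12$. The latter paper
estimates norms and contractions of kernels in the Hilbert space $\mathfrak H$ of $G$. For
$H<\frac38$ it obtains the rate $T^{-\min(\frac12,\frac32-4H)}$, with an extra logarithm at
$H=\frac14$.

The closest work to ours, and the shortest earlier proof that we know, is due to Chen and Li
\cite[Theorem~2.5]{CL}, who obtain the rate $T^{-1/2}$ for all $H<\frac12$. From inner product
formulas in $\mathfrak H$ they bound the covariance of $X$. They then estimate the double,
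triple and quadruple integrals that give the cumulants of $S_T$, and apply the optimal fourth
moment theorem \cite{NP}. The passage from $S_T$ to the estimators rests on two further
results, one for each estimator, taken from earlier papers.

Our aim is a simpler proof of the three theorems below. The statements are known from
\cite{CZ,CGL,CL}. They contain the three main theorems of \cite{CGL}, with the range and the
rate of \cite{CL}.

\begin{theorem}\label{thm strong}
Under Hypothesis~\ref{hyp}, $\hat\theta_T\to\theta$ and $\tilde\theta_T\to\theta$ almost
surely as $T\to\infty$.
\end{theorem}

\begin{theorem}\label{thm clt}
Under Hypothesis~\ref{hyp} with $H\in(0,\frac12)$, as $T\to\infty$,
\[
\sqrt T(\hat\theta_T-\theta)\xrightarrow{law}\mathcal N(0,\theta\sigma_H^2),\qquad
\sqrt T(\tilde\theta_T-\theta)\xrightarrow{law}
\mathcal N\Big(0,\frac{\theta\sigma_H^2}{4H^2}\Big),
\]
where
\[
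\sigma_H^2=(4H-1)+\frac{2\Gamma(2-4H)\Gamma(4H)}{\Gamma(2H)\Gamma(1-2H)}.
\]
\end{theorem}

\begin{theorem}\label{thm BE}
Let $\Phi$ be the distribution function of $\mathcal N(0,1)$. Under Hypothesis~\ref{hyp} with
$H\in(0,\frac12)$, there is a constant $C$ such that for all large $T$ and all $z\in\R$,
\begin{align*}
\Big|P\Big(\sqrt{\tfrac{T}{\theta\sigma_H^2}}\,(\hat\theta_T-\theta)\le z\Big)-\Phi(z)\Big|
&\le\frac C{\sqrt T},\\
\Big|P\Big(\sqrt{\tfrac{4H^2T}{\theta\sigma_H^2}}\,(\tilde\theta_T-\theta)\le z\Big)
-\Phi(z)\Big|&\le\frac C{\sqrt T}.
\end{align*}
\end{theorem}

Two observations shorten the argument. The first is to keep the product form of the bound in
\eqref{R}. Proposition~\ref{prop cov} states that
\[
|\E[X_tX_s]-\rho(t-s)|\le C\,w(t)w(s),\qquad w(t)=(1+t)^{H-1},
\]
where $\rho$ is the stationary fractional Ornstein-Uhlenbeck covariance. When $H<\frac12$ we
have $\rho\in L^1$ and $w\in L^2$, so the covariance operator of $X$ is bounded. This single
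bound replaces all estimates of contractions and higher cumulants. The second observation is
that the event $\{\hat\theta_T\le y\}$, like $\{\tilde\theta_T\le y\}$, is exactly of the form
$\{S_T+cX_T^2\ge x\}$ with deterministic $c\ge0$ and $x$. Since $S_T+cX_T^2$ is the squared
norm of $X$ in $L^2(\dif t+c\delta_T)$, one lemma handles both estimators, and no random
remainder is left to control. Neither multiple Wiener-It\^o integrals nor a fourth moment
theorem is needed.

\begin{remark}
The separate ingredients have earlier sources. The comparison of $X$ with the fractional
Ornstein-Uhlenbeck process follows \cite{CGL} and \cite[Proposition~4.2]{CL}, and the spectral
formula and decay of $\rho$ are in \cite{CKM}. Lemma~\ref{lem ito} is the It\^o formula for
$X^2$; see \cite{HN} for fractional noise and \cite{BBE} for the reduction of the LSE to $S_T$.
Diagonalizing a Gaussian quadratic form is classical; Viitasaari \cite{V} uses it, with a row
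sum bound on the largest eigenvalue, for quadratic variations. Inverting the ME as a monotone
function of $S_T$ is as in \cite{SV}, and clearing the denominator of a ratio is a standard
device, cf.\ \cite{KP}. No result of these papers is assumed below.
\end{remark}

Throughout, $C$ and the constants implied by $O(\cdot)$ depend only on $\theta$, $H$ and $C_0$.

\section{Preliminary}

\begin{remark}\label{rem hyp}
Put $D=R-R^B$. Hypothesis~1.2 of \cite{CGL} requires, on every interval $[0,T]$, that
$R(0,s)=0$; that $R(\cdot,s)$ be continuous and differentiable off $\{0,s,T\}$, with integrable
derivative; and that $\partial_tD(t,\cdot)$ be continuous and differentiable in the interior,
with a derivative $\Psi(t,\cdot)$ bounded as in \eqref{R}. A continuous function which is
differentiable off a finite set, with integrable derivative, is an integral of that derivative.
Applying this twice, with $D(0,s)=0$ and $\partial_tD(t,0)=0$, gives \eqref{R}.
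\end{remark}

\begin{nott}
We write $\sd(Y)$ for the standard deviation of $Y$, and put
\[
K(t,s)=\E[X_tX_s],\qquad w(t)=(1+t)^{H-1},\qquad a=H\Gamma(2H)\theta^{-2H}.
\]
Let $c_H=\frac1{2\pi}\Gamma(2H+1)\sin(\pi H)$ be the constant in the classical formula
\begin{equation}\label{power}
|t|^{2H}=2c_H\int_\R(1-\cos tx)\,|x|^{-1-2H}\,\dif x,
\end{equation}
and define
\[
\rho(t)=\int_\R e^{itx}f(x)\,\dif x,\qquad f(x)=\frac{c_H|x|^{1-2H}}{\theta^2+x^2}.
\]
\end{nott}

Two short computations, given in the Appendix, show that
\begin{gather}
\rho(0)=a,\qquad |\rho(t)|\le C(1+|t|)^{2H-2},\label{rho}\\
b^2:=2\int_\R\rho(t)^2\,\dif t=\frac{a^2\sigma_H^2}{\theta}\qquad
\text{when }H<\tfrac12.\label{b}
\end{gather}

We shall use two textbook inequalities. The first is Kolmogorov's criterion
\cite[Theorem~I.2.1 and its proof]{RY}: if $p\ge1$, $\varepsilon>0$ and a continuous process
satisfies $\E|Y_t-Y_s|^p\le A|t-s|^{1+\varepsilon}$ on $[0,1]$, then
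$\E\sup_{t\le1}|Y_t-Y_0|^p\le C_{p,\varepsilon}A$. The second is the Berry-Ess\'een inequality
\cite[Section~XVI.5]{F}: if $\eta_j$ are independent and centered, and
$s^2=\sum_j\E\eta_j^2\in(0,\infty)$, then
\begin{equation}\label{classical}
\sup_{z\in\R}\Big|P\Big(\sum_j\eta_j\le sz\Big)-\Phi(z)\Big|\le\frac6{s^3}\sum_j\E|\eta_j|^3.
\end{equation}
It extends from finite sums to series because the normalized partial sums converge in law and
$\Phi$ is continuous.

\begin{lemma}\label{lem chi}
Let $\mu$ be a finite measure on $[0,T]$ and $Q=\int X_t^2\,\mu(\dif t)$. Suppose that
$\sd(Q)>0$ and
\begin{equation}\label{op}
\iint K(t,s)h(t)h(s)\,\mu(\dif t)\mu(\dif s)\le M\int h^2\,\dif\mu
\qquad\text{for all }h\in L^2(\mu).
\end{equation}
Then
\[
\sup_{x\in\R}\Big|P(Q\ge x)-\Phi\Big(\frac{\E Q-x}{\sd(Q)}\Big)\Big|\le\frac{CM}{\sd(Q)}.
\]
\end{lemma}

\begin{proof}
The continuous kernel $K$ defines a compact nonnegative operator on $L^2(\mu)$. Take an
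orthonormal basis of eigenfunctions $e_j$, with eigenvalues $\lambda_j\in[0,M]$. The variables
$\xi_j=\int Xe_j\,\dif\mu$ are jointly Gaussian and uncorrelated, hence independent, with
variances $\lambda_j$. Parseval's identity gives $Q=\sum_j\xi_j^2$. Now apply \eqref{classical}
to $\eta_j=\lambda_j-\xi_j^2$, for which $s^2=\sd(Q)^2=2\sum_j\lambda_j^2$ and
$\sum_j\E|\eta_j|^3=C\sum_j\lambda_j^3\le CMs^2$.
\end{proof}

Next we recall the meaning of the integral in \eqref{estimators}. By \eqref{R}, $R(\cdot,s)$ is
absolutely continuous, and a bounded function $h$ is paired with an indicator by
$\langle h,\mathbf 1_{[0,s]}\rangle_{\mathfrak H}=\int_0^Th(t)\,\partial_tR(t,s)\,\dif t$. The
Skorohod integral $Z=\int_0^TX_t\,\dif G_t$ is the square integrable functional of
$(G_t)_{t\le T}$ determined by the duality relation
\begin{equation}\label{duality}
\E[\varphi(\mathbf G)Z]
=\sum_{i=1}^n\int_0^T\E[X_t\,\partial_i\varphi(\mathbf G)]\,\partial_tR(t,s_i)\,\dif t.
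\end{equation}
Here $\mathbf G=(G_{s_1},\dots,G_{s_n})$ with arbitrary $s_i\in[0,T]$, and $\varphi$ is any
smooth function that is bounded together with its derivatives. Since the variables
$\varphi(\mathbf G)$ are dense, $Z$ is unique. This formulation includes the extended
divergence \cite{LN}, which is needed when the paths of $X$ are too rough to lie in
$\mathfrak H$.

\begin{lemma}\label{lem ito}
The Skorohod integral exists, and
\begin{equation}\label{ito}
\int_0^TX_t\,\dif G_t=\theta(S_T-\E S_T)+\tfrac12(X_T^2-\E X_T^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $r_i(t)=\E[X_tG_{s_i}]$ and $\varphi_{ij}=\E[\partial_i\partial_j\varphi(\mathbf G)]$. By
\eqref{OU}, $r_i$ is absolutely continuous, $r_i(0)=0$ and
$\partial_tR(t,s_i)=r_i'(t)+\theta r_i(t)$. Gaussian integration by parts gives
\[
\E[X_t\,\partial_i\varphi(\mathbf G)]=\sum_j\varphi_{ij}r_j(t),\qquad
q(t):=\E[\varphi(\mathbf G)(X_t^2-\E X_t^2)]=\sum_{i,j}\varphi_{ij}r_i(t)r_j(t).
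\]
As $\varphi_{ij}=\varphi_{ji}$, the right side of \eqref{duality} equals
$\int_0^T(\theta q+\frac12q')\,\dif t=\theta\int_0^Tq\,\dif t+\frac12q(T)$. Hence the right
side of \eqref{ito} satisfies \eqref{duality}.
\end{proof}

Consequently, with the deterministic quantity $m_T=\theta\,\E S_T+\frac12\E X_T^2$,
\begin{equation}\label{explicit}
\hat\theta_T=\frac{m_T-\frac12X_T^2}{S_T},\qquad
\tilde\theta_T=\theta\Big(\frac{S_T}{aT}\Big)^{-\frac1{2H}}.
\end{equation}

\begin{remark}
In \cite{CGL} the Skorohod integral is written as one half of the double Wiener-It\^o integral
of $e^{-\theta|u-v|}$ over $[0,T]^2$. That is the same random variable as \eqref{ito}. Indeed,
if $k_t(u)=e^{-\theta(t-u)}\mathbf 1_{[0,t]}(u)$, then
$e^{-\theta|u-v|}=2\theta\int_0^Tk_t(u)k_t(v)\,\dif t+k_T(u)k_T(v)$, and the double integral of
$k_t\otimes k_t$ is $X_t^2-\E X_t^2$.
\end{remark}

\section{Strong consistency: Proof of Theorem~\ref{thm strong}}

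In this section $H\in(0,1)$ is arbitrary. All three theorems rest on the following estimate.

\begin{proposition}\label{prop cov}
For all $t,s\ge0$,
\begin{equation}\label{key}
|K(t,s)-\rho(t-s)|\le C\,w(t)w(s).
\end{equation}
\end{proposition}

\begin{proof}
The solution of \eqref{OU} is $X=LG$, where
\[
(Lg)(t)=g(t)-\theta\int_0^te^{-\theta(t-u)}g(u)\,\dif u.
\]
Thus $K$ is obtained by applying $L$ to $R$ in each variable. If $g$ is absolutely continuous
and $g(0)=0$, then $(Lg)(t)=\int_0^te^{-\theta(t-u)}g'(u)\,\dif u$. In particular, $L$ sends
$t\mapsto e^{itx}-1$ to $t\mapsto\frac{ix}{\theta+ix}(e^{itx}-e^{-\theta t})$. By \eqref{power},
\[
R^B(t,s)=c_H\int_\R(e^{itx}-1)(e^{-isx}-1)|x|^{-1-2H}\,\dif x,
\]
so Fubini's theorem shows that $R^B$ is sent to
$\int_\R(e^{itx}-e^{-\theta t})(e^{-isx}-e^{-\theta s})f(x)\,\dif x$. Expanding the product and
adding the contribution of $\Psi$, we get
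\begin{align*}
K(t,s)-\rho(t-s)={}&e^{-\theta(t+s)}\rho(0)-e^{-\theta t}\rho(s)-e^{-\theta s}\rho(t)\\
&+\int_0^t\!\!\int_0^se^{-\theta(t-u)}e^{-\theta(s-v)}\Psi(u,v)\,\dif v\,\dif u.
\end{align*}
It remains to note that $e^{-\theta t}$, $|\rho(t)|$ and
$\int_0^te^{-\theta(t-u)}u^{H-1}\dif u$ are all at most $Cw(t)$. For $\rho$ this follows from
\eqref{rho}. The integral is at most $1/H$ for $t\le1$; for $t>1$, splitting it at $t/2$ gives
the bound $e^{-\theta t/2}t^H/H+(t/2)^{H-1}/\theta$.
\end{proof}

\begin{corollary}\label{cor moments}
Let $W_T=\int_0^Tw(t)^2\,\dif t$ and $v_T^2=2\int_{-T}^T(T-|t|)\rho(t)^2\,\dif t$. Then
\[
\sup_{t\ge0}\E X_t^2\le C,\qquad |\E S_T-aT|\le CW_T,\qquad |\sd(S_T)-v_T|\le CW_T.
\]
\end{corollary}

\begin{proof}
For the first two bounds take $s=t$ in \eqref{key}. Since $\Cov(X_t^2,X_s^2)=2K(t,s)^2$, the
numbers $\sd(S_T)$ and $v_T$ are the norms of $\sqrt2K(t,s)$ and $\sqrt2\rho(t-s)$ in
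$L^2([0,T]^2)$. The norm of $w(t)w(s)$ is $W_T$, so the triangle inequality gives the third
bound.
\end{proof}

We have $W_T\le\int_0^Tw\,\dif t\le T^H/H$, so $\E S_T>0$ for large $T$. Then some $X_t$ with
$t\le T$ is nondegenerate, and $S_T>0$ almost surely by continuity. Hence the estimators are
well defined.

\begin{proof}[Proof of Theorem~\ref{thm strong}]
Corollary~\ref{cor moments} gives $m_T/T\to\theta a$. By \eqref{explicit}, it suffices to show
that $S_T/T\to a$ and $X_T^2/T\to0$ almost surely.

By \eqref{rho}, $v_T^2\le CTW_T$. Corollary~\ref{cor moments} therefore yields
$\E(S_T/T-a)^2\le CT^{H-1}$ for $T\ge1$. This is summable along $T_n=n^{2/(1-H)}$, so
$S_{T_n}/T_n\to a$ almost surely. Since $S_T$ is nondecreasing and $T_{n+1}/T_n\to1$, it follows
that $S_T/T\to a$.

Next, \eqref{R} implies
\[
\E(G_t-G_s)^2\le|t-s|^{2H}+C_0H^{-2}(t^H-s^H)^2\le C|t-s|^{2H}.
\]
As $G$ is Gaussian, Kolmogorov's criterion with $p=4/H$ shows that the variables
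$M_n=\sup_{n\le t\le n+1}|G_t-G_n|$ satisfy $\E M_n^4\le C$. For $t\in[n,n+1]$, solving
\eqref{OU} from time $n$ gives
\[
|X_t|=\big|e^{-\theta(t-n)}X_n+L(G_{n+\cdot}-G_n)(t-n)\big|\le|X_n|+2M_n.
\]
Thus $\sum_{n\ge1}n^{-2}\sup_{n\le t\le n+1}X_t^4$ has finite expectation. Its terms tend to
zero almost surely, which proves $X_T^2/T\to0$.
\end{proof}

\section{The asymptotic normality and the Berry-Ess\'een bound}

From now on $H<\frac12$. By \eqref{rho} and the definition of $w$,
\begin{equation}\label{finite}
\int_0^\infty w(t)^2\,\dif t<\infty,\qquad\int_\R|\rho(t)|\,\dif t<\infty,\qquad
\int_\R|t|\rho(t)^2\,\dif t<\infty.
\end{equation}

\subsection{The asymptotic normality of the quadratic functionals}

\begin{proposition}\label{prop Q}
For large $T$, uniformly in $c\in[0,1/\theta]$ and $x\in\R$,
\[
P(S_T+cX_T^2\ge x)=\Phi\Big(\frac{aT-x}{b\sqrt T}\Big)+O(T^{-1/2}).
\]
\end{proposition}

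\begin{proof}
Let $\mu$ be Lebesgue measure on $[0,T]$ plus a mass $c$ at $T$, so that
$Q=\int X_t^2\,\mu(\dif t)=S_T+cX_T^2$. We use \eqref{key}, applying
$2|h(t)h(s)|\le h(t)^2+h(s)^2$ to the term $\rho(t-s)$ and the Cauchy-Schwarz inequality to the
term $w(t)w(s)$. This gives \eqref{op} with
\[
M=\sup_t\int|\rho(t-s)|\,\mu(\dif s)+C\int w^2\,\dif\mu
\le\|\rho\|_{L^1}+ca+C(\|w\|_{L^2}^2+c)=O(1).
\]
By \eqref{finite}, $W_T=O(1)$ and
$v_T^2=b^2T-2\int_\R\min(|t|,T)\rho(t)^2\,\dif t=b^2T+O(1)$. The mean and the standard
deviation of $cX_T^2$ are $O(1)$. Hence Corollary~\ref{cor moments} and the triangle inequality
give
\[
\E Q=aT+O(1),\qquad\sd(Q)=b\sqrt T+O(1).
\]
Set $z=(aT-x)/(b\sqrt T)$. Lemma~\ref{lem chi} now reads
$P(Q\ge x)=\Phi(\alpha z+\beta)+O(T^{-1/2})$, where
\[
\alpha=\frac{b\sqrt T}{\sd(Q)}=1+O(T^{-1/2}),\qquad
\beta=\frac{\E Q-aT}{\sd(Q)}=O(T^{-1/2}).
\]
Finally, once $\alpha\ge\frac12$, the mean value theorem gives
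\[
|\Phi(\alpha z+\beta)-\Phi(z)|\le|\beta|+|\alpha-1|\,|z|\,\Phi'(z/2)=O(T^{-1/2}).\qedhere
\]
\end{proof}

\subsection{The Berry-Ess\'een bound}

\begin{proof}[Proof of Theorems~\ref{thm clt} and \ref{thm BE}]
Let $(\theta_T,p)$ stand for either $(\hat\theta_T,1)$ or $(\tilde\theta_T,2H)$, so that
$0<p\le1$. For $|u|\le\frac12$, formula \eqref{explicit} gives, up to null sets,
\begin{align*}
\{\hat\theta_T\le\theta(1+u)\}
&=\Big\{S_T+\frac{X_T^2}{2\theta(1+u)}\ge\frac{m_T}{\theta(1+u)}\Big\},\\
\{\tilde\theta_T\le\theta(1+u)\}&=\big\{S_T\ge aT(1+u)^{-2H}\big\}.
\end{align*}
Since $m_T=\theta aT+O(1)$, both events have the form $\{S_T+cX_T^2\ge x\}$ with
$c\in[0,1/\theta]$ and $x=aT(1+u)^{-p}+O(1)$. By Proposition~\ref{prop Q} and \eqref{b},
uniformly in $|u|\le\frac12$,
\[
P(\theta_T\le\theta(1+u))=\Phi(\tau g(u))+O(T^{-1/2}),
\]
where
\[
g(u)=\frac{1-(1+u)^{-p}}p,\qquad\tau=\frac{pa\sqrt T}b=\frac{p\sqrt{\theta T}}{\sigma_H}.
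\]
We have $g(0)=0$ and $g'(0)=1$, while $g'\ge\frac49$ and $|g''|\le16$ on $[-\frac12,\frac12]$.
So $g(u)$ and $u$ have the same sign, have modulus at least $\frac49|u|$, and differ by at most
$8u^2$. As $y^2\Phi'(y)$ is bounded,
\[
|\Phi(\tau g(u))-\Phi(\tau u)|\le8\tau u^2\,\Phi'(\tfrac49\tau u)\le C/\tau.
\]
Putting $z=\tau u$, we obtain
\begin{equation}\label{final}
\Big|P\Big(\frac\tau\theta(\theta_T-\theta)\le z\Big)-\Phi(z)\Big|\le\frac C{\sqrt T}
\end{equation}
for $|z|\le\tau/2$. Since $\Phi(-\tau/2)=1-\Phi(\tau/2)\le C/\tau$, both distribution functions
in \eqref{final} are within $C/\sqrt T$ of $0$ at $-\tau/2$ and of $1$ at $\tau/2$. By
monotonicity, \eqref{final} holds for all $z\in\R$. Because
$\tau/\theta=\sqrt{p^2T/(\theta\sigma_H^2)}$, this is Theorem~\ref{thm BE}.
Theorem~\ref{thm clt} follows on letting $T\to\infty$.
\end{proof}

\section{Appendix}

The facts \eqref{rho} and \eqref{b} concern the explicit function $\rho$ alone. They are known
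(see \cite{CKM,HNZ}), and we include proofs for completeness.

\begin{lemma}
The relations \eqref{rho} hold for every $H\in(0,1)$.
\end{lemma}

\begin{proof}
Let $U$ have density $\frac\theta2e^{-\theta|u|}$, so that
$\E\cos((t+U)x)=\frac{\theta^2}{\theta^2+x^2}\cos tx$. By \eqref{power} and Tonelli's theorem,
\[
\E|t+U|^{2H}-|t|^{2H}
=2c_H\int_\R\frac{x^2\cos tx}{\theta^2+x^2}\,|x|^{-1-2H}\,\dif x=2\rho(t).
\]
In particular, $|\rho(t)|\le\rho(0)=\frac12\Gamma(2H+1)\theta^{-2H}=a$. For all real $y$ we have
$\big||1+y|^{2H}-1-2Hy\big|\le Cy^2$: this follows from Taylor's formula when
$|y|\le\frac12$, and from $2H\le2$ otherwise. Taking $y=U/t$ and using $\E U=0$, we get
$|\rho(t)|\le C|t|^{2H-2}$ for $t\ne0$.
\end{proof}

\begin{lemma}
The identity \eqref{b} holds for every $H\in(0,\frac12)$.
\end{lemma}

\begin{proof}
Note that $c_H=a\theta^{2H}\sin(\pi H)/\pi$. Plancherel's theorem and the substitution
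$x^2=\theta^2y$ give
\begin{align*}
\frac{\theta b^2}{a^2}=\frac{4\pi\theta}{a^2}\int_\R f(x)^2\,\dif x
&=\frac{4\sin^2(\pi H)}\pi\int_0^\infty\frac{y^{\frac12-2H}}{(1+y)^2}\,\dif y\\
&=\frac{4\sin^2(\pi H)}\pi\,\Gamma(\tfrac32-2H)\Gamma(\tfrac12+2H).
\end{align*}
For $H\ne\frac14$, the reflection formula $\Gamma(z)\Gamma(1-z)=\pi/\sin(\pi z)$ shows that
this expression and $\sigma_H^2$ both equal $(1-4H)\big(\frac1{\cos(2\pi H)}-1\big)$. For
$H=\frac14$ both equal $2/\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBE} M.~F. Balde, R. Belfadli and K. Es-Sebaiy, Kolmogorov bounds in the CLT of the
LSE for Gaussian Ornstein Uhlenbeck processes, \emph{Stoch. Dyn.} 23 (2023).

\bibitem{CG} Y. Chen and X. Gu, An improved Berry-Ess\'een bound of least squares estimation
for fractional Ornstein-Uhlenbeck processes, arXiv:2210.00420 (2022).

\bibitem{CGL} Y. Chen, X. Gu and Y. Li, Parameter estimation for an Ornstein-Uhlenbeck process
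driven by a general Gaussian noise with Hurst parameter $H\in(0,\frac12)$, arXiv preprint
(November 2021).

\bibitem{CL} Y. Chen and Y. Li, The properties of fractional Gaussian process and their
applications, arXiv:2309.10415 (2023).

\bibitem{CZ} Y. Chen and H. Zhou, Parameter estimation for an Ornstein-Uhlenbeck process driven
by a general Gaussian noise, \emph{Acta Math. Sci. Ser. B} 41 (2021), 573--595.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein-Uhlenbeck
processes, \emph{Electron. J. Probab.} 8 (2003), no.~3.

\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{HN} Y. Hu and D. Nualart, Parameter estimation for fractional Ornstein-Uhlenbeck
processes, \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for fractional
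Ornstein-Uhlenbeck processes of general Hurst parameter, \emph{Stat. Inference Stoch. Process.}
22 (2019), 111--142.

\bibitem{KP} Y.~T. Kim and H.~S. Park, Optimal Berry-Esseen bound for statistical estimations
and its application to SPDE, \emph{J. Multivariate Anal.} 155 (2017), 284--304.

\bibitem{LN} P. Lei and D. Nualart, Stochastic calculus for Gaussian processes and application
to hitting times, \emph{Commun. Stoch. Anal.} 6 (2012), 379--402.

\bibitem{NP} I. Nourdin and G. Peccati, The optimal fourth moment theorem, \emph{Proc. Amer.
Math. Soc.} 143 (2015), 3123--3133.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed.,
Springer, 1999.

\bibitem{SV} T. Sottinen and L. Viitasaari, Parameter estimation for the Langevin equation with
stationary-increment Gaussian noise, \emph{Stat. Inference Stoch. Process.} 21 (2018),
569--601.

\bibitem{V} L. Viitasaari, Sufficient and necessary conditions for limit theorems for quadratic
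variations of Gaussian sequences, arXiv:1502.01370 (2015).

\end{thebibliography}
\end{document}
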